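# Sharp Worst-Case Bounds for Closed-Form Bandwidth Selection with Parzen Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh and Ahuja obtain closed-form bandwidths for the Parzen estimate of an image PDF by minimizing a Cauchy–Schwarz upper bound on the asymptotic integrated mean square error. We compare the resulting error with that of the best global diagonal bandwidth. We assume twice differentiable periodic images with i.i.d. noise, and exact knowledge of the functionals in the formula. For grey-level images the worst-case ratio of the two errors is exactly $\frac57 3^{3/7}\approx1.144$. Enlarging the bandwidths by a fixed factor of about 1.08 reduces it to about 1.037, and no rule based on the same functionals does better. For images with $D-2$ channels the worst-case ratio is asymptotic to $4D/(e^2\log^2D)$, and no such rule improves the leading constant. We find the ratio exactly for $3\le D\le34$ and for $D\ge10^6$.

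## 1. Introduction

In this paper, we ask how much accuracy is lost when the bandwidths of a Parzen window are chosen by a formula. Mean-shift segmentation [2] estimates a probability density function (PDF) in the joint space of position and intensity. This space has dimension $D=3$ for grey-level images, $D=5$ for colour, and more for spectral images. With one bandwidth per axis, the asymptotic integrated mean square error (AIMSE) couples all $D$ bandwidths through $D(D+1)/2$ functionals of the PDF.

Earlier work handles the coupling in three ways. (A) It can be removed by using a common bandwidth or a reference density [6]. (B) The coupled problem can be solved, in closed form for $D=2$ [10] and numerically for larger $D$, as in [11] for local linear regression. (C) The criterion can be replaced by a simpler one. Abadir and Lubrano [1] do this for cross-validation. Singh and Ahuja [7] bound all cross terms of the AIMSE by the Cauchy–Schwarz inequality and minimize the bound. Their rule, stated for $D=3$, extends directly to every $D$ and needs only one norm per axis. They show that it has the right rate in the number of pixels, but do not compare its constant with the optimum.

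Two observations make this comparison possible. (1) For periodic images the cross terms are non-negative. This alone bounds the ratio of errors by $D^{D/(D+4)}$, which is 1.60 for $D=3$. We know of no better bound in the literature. (2) The rule of [7] scales a Gram matrix to have constant diagonal, whereas the optimal bandwidths scale it to have constant row sums.

The second scaling is Sinkhorn's [8], and its variational description is due to Marshall and Olkin [5]; see [3] for a survey. We need lower bounds on the optimal value of this variational problem, known as the capacity. Bounds such as that of [4] are informative when the row sums are nearly equal, and our high-dimensional worst cases are far from that. The closest result in spirit is van der Sluis's theorem [9] that diagonal normalization minimizes the condition number up to a factor $D$.

Our contributions are the following, for the model of Section 2. Put

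$$\Lambda_D=\max_{k\in\{1,\dots,D\}}\ \frac{k^2-k+5D}{(D+4)\,D^{4/(D+4)}}\;k^{-k/(D+4)}.\tag{1}$$

- The worst-case ratio for the rule of [7] is at least $\Lambda_D$ and at most $(1+O(\log D/\sqrt D))\Lambda_D$. It equals $\Lambda_D$ for $3\le D\le34$, where the maximum is at $k=1$, and for $D\ge10^6$.
- For $D=3$ we find a rule with the smallest possible worst-case ratio among all rules that use the same norms.
- As $D\to\infty$, the rule of [7] has worst-case ratio $(4/e^2+o(1))D/\log^2D$, and so does the best rule using the same norms.

Section 2 sets up the model. Section 3 proves the upper bounds for $D\ge4$, and Section 4 treats grey-level images. Section 5 constructs images that give the lower bounds. Section 6 discusses what remains open.

## 2. Model

We use the regression model of [7] with $q\ge1$ channels,

$$I(\mathbf t)=r(\mathbf t)+\epsilon(\mathbf t),\qquad \mathbf t=(x,y)\in[0,1]^2 .$$

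The function $r$ is $C^2$ and 1-periodic in $x$ and $y$. The noise is i.i.d. over pixels, with a density $g$ in the Sobolev space $H^2(\mathbb R^q)$. Thus edges must be blurred, though our bounds do not depend on the amount of blur. Generalized Gaussian noise is allowed when its shape parameter exceeds $3/2$.

Write $D=q+2$ and $N=D+4$. Logarithms are natural, and norms of functions are $L^2$ norms. The image PDF is $f(I,\mathbf t)=g(I-r(\mathbf t))$. We list its $D$ coordinates with the channels first and put $a_j=\frac12\partial_j^2f$. By an *image* we mean such a pair $(r,g)$ for which no $a_j$ is identically zero.

For $n$ pixels, a kernel $K$ with unit covariance and bandwidths $h=(h_1,\dots,h_D)$, the error criterion is

$$\mathrm{AIMSE}(h)=\Big\|\sum_jh_j^2a_j\Big\|^2+\frac{V}{h_1\cdots h_D},\qquad V=\frac1n\int K^2 .\tag{2}$$

Replacing the first term by $(\sum_jh_j^2\|a_j\|)^2$ and minimizing gives

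$$(h^{\rm CS}_j)^2=\frac{w}{\|a_j\|},\qquad w^{N/2}=\frac{V}{4D}\prod_j\|a_j\|^{1/2}.\tag{3}$$

For $D=3$, these are Equations (6) and (8) of [7].

The *loss* of $h$ is $\mathrm{AIMSE}(h)/\min_{h'}\mathrm{AIMSE}(h')$. A *norm rule* is any function that maps $(V,\|a_1\|,\dots,\|a_D\|)$ to a bandwidth vector. We study two quantities:

- $W_D$, the supremum over images of the loss of $h^{\rm CS}$;
- $M_D$, the infimum over norm rules of the supremum over images of the loss.

Since (3) is a norm rule, $M_D\le W_D$.

## 3. Analysis

### 3.1. Reduction to Matrix Scaling

Let $G_{ij}=\langle a_i,a_j\rangle/(\|a_i\|\|a_j\|)$. By Parseval's identity, $4\langle a_i,a_j\rangle=\|\partial_i\partial_jf\|^2\ge0$. Hence $G$ lies in the compact convex set $\mathcal C_D$ of positive semidefinite matrices with non-negative entries and unit diagonal.

Substituting $h_j^2=wv_j/\|a_j\|$ in (2) gives $\mathrm{AIMSE}=w^2B_G(v)$, where

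$$B_G(v)=v^TGv+4D\prod_jv_j^{-1/2}.$$

The rule (3) corresponds to the all-ones vector $v=\mathbf 1$.

For any symmetric non-negative $G$ with unit diagonal, define

$$d_i=\sum_jG_{ij},\qquad S(G)=\sum_id_i,\qquad L(G)=\min_{u>0}\Big[u^TGu-D-2\sum_j\log u_j\Big].\tag{4}$$

The bracket is strictly convex in $\log u$ and is at least $\sum_j(u_j^2-1-2\log u_j)$. So $L\ge0$, and there is a unique minimizer, which we always denote by $u$. With $p_j=1/u_j$, it is characterized by the first of the relations

$$(Gu)_j=p_j,\qquad u^TGu=D,\qquad L(G)=\sum_j\log p_j^2 .\tag{5}$$

Call $j$ *isolated* if $d_j=1$. Since $(Gu)_j\ge u_j$, we have $p_j\ge1$, with equality exactly when $j$ is isolated. For $G\in\mathcal C_D$, the Cauchy–Schwarz inequality for the form $G$ also gives

$$p_j\le\sqrt D,\qquad d_j\le\sqrt{S(G)}.\tag{6}$$

Let $v>0$ have geometric mean $\bar v$. Testing (4) with $v\sqrt{D/v^TGv}$ shows that $v^TGv\ge De^{L/D}\bar v^2$, with equality for multiples of $u$. By the weighted AM–GM inequality,

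$$D\cdot e^{L/D}\bar v^2+4\cdot D\bar v^{-D/2}\ \ge\ N(e^LD^4)^{1/N},$$

with equality for one value of $\bar v$. Therefore

$$\min_vB_G(v)=ND^{4/N}e^{L(G)/N}.\tag{7}$$

The loss of $\theta h^{\rm CS}$, for a constant $\theta>0$, is thus

$$\ell_\theta(G)=\frac{\theta^4S(G)+4D\theta^{-D}}{ND^{4/N}}\;e^{-L(G)/N}.\tag{8}$$

We write $\ell=\ell_1$. The elementary bound $\ell\le D^{D/N}$ follows from $S\le D^2$ and $L\ge0$.

Let $J_k$ be the $k\times k$ all-ones matrix, and let $G_k=J_k\oplus\mathrm{Id}_{D-k}$. Then $S(G_k)=k^2-k+D$ and $L(G_k)=k\log k$, so $\Lambda_D=\max_k\ell(G_k)$.

**Theorem 1.** *Let $D\ge4$ and $G\in\mathcal C_D$.*

*(a) $\ell(G)\le\Lambda_D\exp\big([(1+\sqrt D/2)\log D+1]/N\big)$.*

*(b) If $D\le34$, then $\ell(G)\le\ell(G_1)=5D^{D/N}/N$.*

*(c) If $D\ge10^6$, then $\ell(G)\le\Lambda_D$. Moreover, every maximizer of $\ell$ on $\mathcal C_D$ is some $G_k$, up to a permutation of the indices.*

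### 3.2. A Bound in Every Dimension

By (8), we must show that a large entry sum $S$ forces a large $L$. We do this by isolating one index at a time. Let $G^{(i)}\in\mathcal C_D$ be obtained from $G$ by setting the off-diagonal entries of row and column $i$ to zero. Put $\psi(t)=\log t+1-1/t$, which is increasing.

**Lemma 1.** *$S(G)-S(G^{(i)})=2(d_i-1)$ and $L(G)-L(G^{(i)})\ge\psi(p_i^2)$.*

*Proof.* The first claim is immediate. For the second, let $u'$ be $u$ with its $i$th entry replaced by 1. By (5),

$$u'^TG^{(i)}u'=D-\big(2u_i(Gu)_i-u_i^2\big)+1=D-1+u_i^2 .$$

Testing (4) with $u'$ gives $L(G^{(i)})\le u_i^2-1+L(G)-\log p_i^2$. ∎

**Lemma 2.** *Let $F(s)=\frac12\sqrt s\log s$. Every $G\in\mathcal C_D$ satisfies $L(G)\ge F(S(G))-F(D)$.*

*Proof.* We use induction on the number of non-isolated indices. If there are none, both sides vanish.

Otherwise choose $i$ with $p_i$ largest. This index is not isolated. Write $d=d_i$ and $S=S(G)$. Since $u_j\ge1/p_i$ for all $j$, (5) gives $p_i\ge d/p_i$, that is, $p_i^2\ge d$. By Lemma 1 and the induction hypothesis for $G^{(i)}$, it suffices to prove

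$$F(S)-F(S-2(d-1))\le\psi(d).\tag{9}$$

The function $F$ is concave on $[1,\infty)$, because $F''(s)=-s^{-3/2}(\log s)/8$. By (6), $S\ge d^2$. Put $z=\sqrt{(d-1)^2+1}\in[1,d]$. The left side of (9) is then at most

$$F(d^2)-F(z^2)=\int_z^d(1+\log t)\,dt\le(d-z)(1+\log d).$$

Now $d-z=1-1/(z+d-1)$ and $z+d-1\le2d-1\le d(1+\log d)$. Hence $(d-z)(1+\log d)\le1+\log d-1/d$, which proves (9). ∎

*Proof of Theorem 1(a) and (b).* Let $z=\sqrt{S(G)}\in[\sqrt D,D]$. Lemma 2 and (8) give

$$\ell(G)\le\frac{e^{F(D)/N}}{ND^{4/N}}\,\chi(z),\qquad \chi(z)=(z^2+4D)\,z^{-z/N}.\tag{10}$$

For $k=\lceil z\rceil\le D$ we have $k^2-k+5D\ge z^2+4D$ and $k\log k\le z\log z+1+\log D$. This proves (a).

At $z=\sqrt D$, the right side of (10) equals $\ell(G_1)$. For (b) it therefore suffices to show that $\chi$ is non-increasing for $z\ge\sqrt D$. Put $z=2\sqrt D\,e^t$. The condition $\chi'(z)\le0$ becomes

$$(1+\log z)\cosh t\ \ge\ \frac{D+4}{2\sqrt D}.$$

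Let $b=1+\frac12\log D$, so that $1+\log z=b+\log2+t\ge b$. Since $\cosh t\ge1+t^2/2$, the left side is at least

$$b+\log2+t+\frac{bt^2}{2}\ \ge\ b+\log2-\frac1{2b}.$$

The difference $b+\log2-\frac1{2b}-\frac{D+4}{2\sqrt D}$ is a concave function of $\log D$. It exceeds $0.09$ at $D=4$ and $0.016$ at $D=34$, so it is positive in between. ∎

### 3.3. The Extremal Matrices in High Dimensions

*Proof of Theorem 1(c).* On $\mathcal C_D$ the minimum in (4) may be restricted to $[D^{-1/2},1]^D$, so $L$ is continuous there. Let $G$ maximize $\ell$, or equivalently

$$\Phi(G)=\log(S(G)+4D)-L(G)/N .$$

Put $\mu=(S(G)+4D)/N$.

*Step 1: $\mu>2\sqrt D$.* Take $k=\lfloor2D/\log D\rfloor$, so that $k\log k\le2D$. From $L(G)\ge0$ and $\Phi(G)\ge\Phi(G_k)$ we obtain

$$\mu\ \ge\ \frac{k(k-1)}{e^2N}\ \ge\ \frac{3D}{e^2\log^2D}\ >\ 2\sqrt D .$$

The last inequality holds because $\sqrt D/\log^2D>5.2$ for $D\ge10^6$.

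*Step 2: a first-order condition.* Let $G'\in\mathcal C_D$ and $0<t<1$. Testing (4) with $u$ gives $L(G+t(G'-G))\le L(G)+t\,u^T(G'-G)u$. Insert this into $\Phi(G+t(G'-G))\le\Phi(G)$, divide by $t$ and let $t\to0$. The result is

$$\sum_{i,j}(G'_{ij}-G_{ij})(\mu u_iu_j-1)\ \ge\ 0.\tag{11}$$

*Step 3: every non-isolated $i$ has $d_i>\mu$.* Taking $G'=G^{(i)}$ in (11) gives $\sum_{j\ne i}G_{ij}(\mu u_iu_j-1)\le0$. So $p_ip_j\ge\mu$ for some $j$. By (6) and Step 1, $p_i>2$, and hence $\psi(p_i^2)>\psi(4)>2.1$. If $d_i\le\mu$, Lemma 1 would give

$$\Phi(G^{(i)})-\Phi(G)\ \ge\ \log(1-2/N)+2.1/N\ >\ 0,$$

contradicting maximality.

*Step 4: the non-isolated block has rank one.* Let $A$ be the set of non-isolated indices. It is non-empty, since the identity has $\mu<5$. Write $G=G_A\oplus\mathrm{Id}$, and restrict all vectors to $A$. By Step 3, the matrix

$$Z=\mu uu^T+\operatorname{diag}(d_i-\mu)$$

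is positive definite. Put $Y=Z-\mathbf 1\mathbf 1^T$. By (5),

$$\sum_{j\in A}G_{ij}(\mu u_iu_j-1)=\mu-d_i\qquad(i\in A).\tag{12}$$

Summing over $i$ shows that $\operatorname{tr}(YG_A)=0$.

Let $c$ be a non-negative vector. Replace $G_A$ by $G_A+tcc^T$, with $t>0$, and rescale symmetrically to unit diagonal. This gives $G'\in\mathcal C_D$ with

$$G'_{ij}-G_{ij}=t\big(c_ic_j-\tfrac12G_{ij}(c_i^2+c_j^2)\big)+O(t^2)\qquad(i,j\in A).$$

Letting $t\to0$ in (11) and using (12), we find that $c^TYc\ge0$.

Now choose $c=G_A\mathbf 1/\sqrt{\mathbf 1^TG_A\mathbf 1}$ and put $Q=G_A-cc^T$. By the Cauchy–Schwarz inequality $Q$ is positive semidefinite, and $\mathbf 1^TQ\mathbf 1=0$. Therefore

$$0=\operatorname{tr}(YG_A)=c^TYc+\operatorname{tr}(ZQ).$$

Both terms are non-negative and $Z$ is positive definite, so $Q=0$. Thus $G_A=cc^T$, and the unit diagonal forces $c=\mathbf 1$. ∎

## 4. Minimax Selection for Grey-Level Images

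In this section $D=3$. The Cauchy–Schwarz bound can only overstate the bias, so it helps to enlarge the bandwidths slightly.

### 4.1. Algorithm

1. *Norms.* Compute $\|a_1\|^2=\frac14\|g''\|^2$ and
$$\|a_x\|^2=\tfrac14\Big(\|g''\|^2\int r_x^4+\|g'\|^2\int r_{xx}^2\Big),\tag{13}$$
and likewise $\|a_y\|^2$. Equation (13) follows from $2a_x=r_x^2g''-r_{xx}g'$ and $\int g'g''=0$.
2. *Closed form.* Compute $h^{\rm CS}$ from (3).
3. *Correction.* Return $\theta_*h^{\rm CS}$, where
$$\theta_*^7=\frac{4(3^{3/7}-1)}{3-3^{3/7}},\qquad\theta_*\approx1.0805 .$$

### 4.2. Worst-Case Loss

**Theorem 2.** *For every $G\in\mathcal C_3$,*

$$\ell(G)\le\ell(G_1)=\tfrac57\,3^{3/7},\qquad \ell_{\theta_*}(G)\le\tfrac17\big(3\theta_*^4+4\theta_*^{-3}\big)\approx1.0372 .$$

*Proof.* We drop positive semidefiniteness and let the three off-diagonal entries range over $[0,1]^3$. Equations (5), (7) and (8) remain valid. The loss $\ell_\theta(G)=B_G(\theta^2\mathbf 1)/\min_vB_G(v)$ is a positive affine function of $G$ divided by a positive concave one. Its sublevel sets are convex, so it attains its maximum at a vertex of the cube.

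Up to permutation, the vertices are $G_1$, $G_2$, $G_3$ and the matrix $P$ with $P_{12}=P_{13}=1$ and $P_{23}=0$. For $P$, the system (5) is solved by $(p_1^2,p_2^2,p_3^2)=(\phi^3,\phi,\phi)$, where $\phi=(1+\sqrt5)/2$. Table 1 evaluates (8) at these four matrices. The definition of $\theta_*$ is equivalent to $\ell_{\theta_*}(G_1)=\ell_{\theta_*}(G_3)$, and $\ell_\theta(G_3)=(3\theta^4+4\theta^{-3})/7$. ∎

| Vertex | $S$ | $L$ | $\ell$ | $\ell_{\theta_*}$ |
|---|---|---|---|---|
| $G_1$ | 3 | $0$ | 1.144 | 1.037 |
| $G_2$ | 5 | $2\log2$ | 1.063 | 1.021 |
| $P$ | 7 | $5\log\phi$ | 1.027 | 1.030 |
| $G_3$ | 9 | $3\log3$ | 1 | 1.037 |

Table 1: Losses at the vertices of the cube, rounded to three decimals.

## 5. Results

We now show that the extremal matrices are limits of matrices of images.

### 5.1. Test Images

**Fine texture.** Fix a noise density $g$ and a number $\lambda>0$. Let $\Gamma$ be the normalized $q\times q$ Gram matrix of the functions $\partial_j^2g$. We construct images with noise $g$ and $\|a_x\|=\|a_y\|=\lambda$ for which $G\to\Gamma\oplus\mathrm{Id}_2$.

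Let $\nu$ be a positive integer multiple of $2\pi$. Take the first channel of $r$ to be $s\nu^{-2}(\sin\nu x+\sin\nu y)$, and the other channels to be zero. The change of variable $\epsilon=I-r(\mathbf t)$ preserves inner products. After it, $2a_j=\partial_j^2g(\epsilon)$ for $j\le q$, and

$$2a_x=s\sin(\nu x)\,\partial_1g(\epsilon)+s^2\nu^{-2}\cos^2(\nu x)\,\partial_1^2g(\epsilon),\tag{14}$$

with a similar expression for $a_y$.

The two terms in (14) are orthogonal. So we can choose $s=s(\nu)$ with $\|a_x\|=\|a_y\|=\lambda$, and $s(\nu)$ is bounded. The second term then tends to zero in norm as $\nu\to\infty$. The first terms of $a_x$ and $a_y$ are orthogonal to each other and to every function of $\epsilon$ alone. Hence $G\to\Gamma\oplus\mathrm{Id}_2$.

**Coupled channels.** For $1\le k\le q$, we construct noise densities with $\Gamma\to J_k\oplus\mathrm{Id}_{q-k}$. Let the random vector $\omega$ have density proportional to $|\hat g|^2$, where $\hat g$ is the Fourier transform. By Parseval's identity,

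$$\Gamma_{ij}=\frac{E[\omega_i^2\omega_j^2]}{\sqrt{E[\omega_i^4]\,E[\omega_j^4]}}.$$

Let the first $k$ noise channels be centred Gaussian with inverse covariance $\mathrm{Id}_k+TJ_k$. Then $\omega_1,\dots,\omega_k$ are Gaussian with pairwise correlation $\rho=T/(1+T)$. For distinct $i,j\le k$ this gives $\Gamma_{ij}=(1+2\rho^2)/3$, which tends to 1 as $T\to\infty$.

Let each remaining channel be independent of all the others, with generalized Gaussian density $\gamma(\epsilon)\propto e^{-|\epsilon|^\beta}$. For $j>k$ and $i\ne j$, the variables $\omega_i$ and $\omega_j$ are independent, so

$$\Gamma_{ij}\le\frac{E[\omega_j^2]}{\sqrt{E[\omega_j^4]}}=\frac{\|\gamma'\|^2}{\|\gamma\|\,\|\gamma''\|}.$$

As $\beta\downarrow3/2$, the norms $\|\gamma\|$ and $\|\gamma'\|$ have finite positive limits. But $\|\gamma''\|\to\infty$, since $|\gamma''|$ is of order $|\epsilon|^{\beta-2}$ near zero. Hence $\Gamma_{ij}\to0$.

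Rescaling individual channels does not change $\Gamma$, so we may also make all the norms $\|\partial_j^2g\|$ equal.

**Ramps.** Let $q=1$, fix $g$, and take $r=s\,\tau(x+y)$. Here $\tau$ is a smoothed 1-periodic triangle wave with $\|\tau'^2-1\|\le\eta$. Then $a_x=a_y$ and

$$2a_x/s^2=\tau'^2g''-\tau''g'/s .$$

Letting $s\to\infty$ and then $\eta\to0$, the right side tends in norm to $g''=2a_1$. Hence $G\to J_3$.

### 5.2. Lower Bounds

**Theorem 3.**

*(a) For every $D\ge3$, $W_D\ge\Lambda_D$. Equality holds for $3\le D\le34$, where $W_D=5D^{D/(D+4)}/(D+4)$, and for $D\ge10^6$.*

*(b) $M_3=(3\theta_*^4+4\theta_*^{-3})/7$, and the algorithm of Section 4.1 attains this value.*

*(c) As $D\to\infty$, both $M_D$ and $W_D$ are asymptotic to $4D/(e^2\log^2D)$.*

*Proof.* We first justify passing to limits. Suppose $G,G'\in\mathcal C_D$ differ by at most $\eta$ in each entry. For all $v>0$,

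$$|B_G(v)-B_{G'}(v)|\le\eta D\,v^Tv\le\eta D\,B_{G'}(v).$$

So the ratio of the losses of $v$ under $G$ and $G'$ tends to 1 as $\eta\to0$, uniformly in $v$. We may therefore compute with the limiting matrices of Section 5.1.

(a) Combining fine texture with coupled channels gives $W_D\ge\ell(G_k)$ for every $k\le D-2$. It remains to check that the maximum in (1) occurs in this range. For $D\le34$ it occurs at $k=1$, by Theorems 1(b) and 2. For $D\ge35$,

$$\ell(G_D)=1,\qquad\ell(G_{D-1})\le(eD)^{1/N}<2,\qquad\ell(G_1)>4e^{-1/2}>2 .$$

Thus $W_D\ge\Lambda_D$. The equalities follow from Theorems 1 and 2.

(b) Given a ramp image, choose a texture image with the same noise and the same value of $\|a_x\|=\|a_y\|$. A norm rule returns the same $v$ for both. Their limiting matrices are $G_3$ and $G_1$.

Replace $v$ by $\theta^2\mathbf 1$, where $\theta^2$ is the geometric mean of $v$. By the AM–GM inequality, this increases neither $B_{G_1}$ nor $B_{G_3}$. Hence

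$$M_3\ge\inf_{\theta>0}\max\{\ell_\theta(G_1),\ell_\theta(G_3)\}.$$

The first function decreases for $\theta^7\le3$, and the second increases for $\theta\ge1$. They agree at $\theta_*$, and $1<\theta_*^7<3$. So the infimum is their common value at $\theta_*$. Theorem 2 gives the reverse inequality.

(c) Fix $k\le q$. Take the texture image with $k$ coupled channels and equal channel norms, and permute its channels in all $q!$ ways. The resulting images have the same norms, so a norm rule returns the same $v$ for all of them.

Let $\bar G$ be the average of their limiting matrices. Its two spatial indices are isolated, and its first $q$ rows each sum to $\sigma=(k^2-k+q)/q$. By (5), $L(\bar G)=q\log\sigma$. Since $B_G(v)$ is affine in $G$, (7) shows that one of the permuted matrices satisfies

$$B_G(v)\ge B_{\bar G}(v)\ge ND^{4/N}\sigma^{q/N}.$$

The minimum of $B_G$ for this matrix is $ND^{4/N}k^{k/N}$. Therefore

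$$M_D\ \ge\ \sigma^{q/N}k^{-k/N}.$$

For $k=\lfloor2D/\log D\rfloor$ we have $k^{-k/N}\ge e^{-2}$ and $\sigma^{q/N}\sim\sigma\sim4D/\log^2D$. This is the required lower bound.

For the upper bound, Theorem 1(a) gives $M_D\le W_D\le(1+o(1))\Lambda_D$. Write $k=\xi D/\log D$ in (1). Then

$$\ell(G_k)\le5+\frac{D}{\log^2D}\,\xi^2k^{-k/N}.$$

If $\xi\le1/2$, then $\xi^2k^{-k/N}\le1/4<4/e^2$. If $\xi>1/2$, then $\log k\ge(1-o(1))\log D$ uniformly in $k$, so

$$\xi^2k^{-k/N}\le\xi^2e^{-(1-o(1))\xi}\le4/e^2+o(1).\qquad∎$$

| Image type | $D$ | Elementary bound $D^{D/N}$ | Exact worst case $W_D$ |
|---|---|---|---|
| Grey level | 3 | 1.601 | 1.144 |
| Colour | 5 | 2.445 | 1.358 |
| 31 bands | 33 | 22.61 | 3.056 |

Table 2: Worst-case loss of the closed-form rule (3), rounded.

## 6. Discussions and Conclusions

For grey-level images in our model, the Cauchy–Schwarz step of [7] increases the error by at most 14.4%. A constant correction reduces this to about 3.7%, and any further worst-case gain requires information beyond the three norms. With many channels the loss is of order $D/\log^2D$. It arises when about $2D/\log D$ channels are coupled, because the norms do not reveal which channels these are. The upper bounds use only that $G\in\mathcal C_D$, so they also hold for the criterion (2) of any density in $H^2(\mathbb R^D)$.

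The guarantees need both terms of (13). The implementation in [7, Section 4.2] drops the term containing $r_{xx}$ on experimental grounds. For the grey-level texture images, the spatial norms computed from $r$ without that term tend to zero as $\nu\to\infty$, so (3) gives $h_x\to\infty$. The error is at least $h_x^4\lambda^2$, while its minimum stays bounded. The simplified formula therefore has unbounded loss.

Our results have two limitations. (1) They concern the criterion (2), with global diagonal bandwidths and exactly known norms. They do not cover the estimation of those norms or the quality of the final segmentation. (2) For $35\le D<10^6$, we have determined $W_D$ only up to the factor in Theorem 1(a). The worst case changes within this range, since $\ell(G_{31})>\ell(G_1)$ at $D=100$. We conjecture that $W_D=\Lambda_D$ in every dimension.

## References

[1] K. M. Abadir and M. Lubrano. Explicit solutions for the asymptotically optimal bandwidth in cross-validation. *Biometrika*, 111(3):809–823, 2024.

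[2] D. Comaniciu and P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE Trans. PAMI*, 24(5):603–619, 2002.

[3] M. Idel. A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349, 2016.

[4] T. C. Kwok, L. C. Lau, Y. T. Lee, and A. Ramachandran. The Paulsen problem, continuous operator scaling, and smoothed analysis. arXiv:1710.02587, 2017.

[5] A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numer. Math.*, 12:83–90, 1968.

[6] D. W. Scott. *Multivariate Density Estimation: Theory, Practice, and Visualization*. Wiley, 1992.

[7] M. Singh and N. Ahuja. Regression based bandwidth selection for segmentation using Parzen windows. *Proc. ICCV*, 2003.

[8] R. Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. *Ann. Math. Statist.*, 35:876–879, 1964.

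[9] A. van der Sluis. Condition numbers and equilibration of matrices. *Numer. Math.*, 14:14–23, 1969.

[10] M. P. Wand and M. C. Jones. Comparison of smoothing parameterizations in bivariate kernel density estimation. *J. Amer. Statist. Assoc.*, 88:520–528, 1993.

[11] L. Yang and R. Tschernig. Multivariate bandwidth selection for local linear regression. *J. Roy. Statist. Soc. B*, 61:793–815, 1999.
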